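\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Subexponential Algorithm for Quasi-submodular and\\
Quasi \Lnat-convex Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a quasi-submodular set function on $n$ elements, in the sense of
Milgrom and Shannon, can be minimized deterministically in
$2^{O(\sqrt n\log^{3/2}n)}$ time by comparing function values.
This is the problem that the steepest descent algorithm for semi-strictly
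quasi \Lnat-convex functions has to solve in every iteration.
For these functions we obtain the same bound, multiplied by the logarithm of
the width of the domain.
Either of the two implications that define quasi-submodularity is enough for
the algorithm, whereas their standard common weakening forces exponentially many
function evaluations.
\end{abstract}

\section{Results}

We give a deterministic subexponential algorithm for minimizing
quasi-submodular set functions and semi-strictly quasi \Lnat-convex functions.
The latter class was introduced by Murota--Shioura \cite{MS23}, who determined
exactly how many iterations the steepest descent algorithm takes on it.
Each iteration, however, asks for the best of about $2^{n+1}$ neighbors.
For an \Lnat-convex function this is a submodular minimization problem and is
solvable in polynomial time.
For a quasi \Lnat-convex function it is a quasi-submodular minimization problem,
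where we have no inequality between sums of function values, and hence no base
polyhedron or convex extension to work with.
To our knowledge, no algorithm with running time $2^{o(n)}$ has been known for
this problem.

\medskip

Let $N=\{1,\ldots,n\}$ with $n\ge2$.
A subset of $N$ is \emph{closed} in a digraph on $N$ if no arc leaves it.
The closed sets form a \emph{ring family} $\D$, that is, a family closed under
union and intersection. The main case is $\D=2^N$.
For a function $f$ from $\D$ to a totally ordered set, consider the following
conditions, each imposed on all $X,Y\in\D$:
\begin{align}
& f(X)\le f(X\cap Y)\ \Longrightarrow\ f(X\cup Y)\le f(Y), \tag{Q1}\\
& f(X)< f(X\cap Y)\ \Longrightarrow\ f(X\cup Y)< f(Y), \tag{Q2}\\
& f(X)< f(X\cap Y)\ \Longrightarrow\ f(X\cup Y)\le f(Y), \tag{Q3}\\
& \max\{f(X),f(Y)\}\ge\min\{f(X\cap Y),f(X\cup Y)\}. \tag{Q4}
\end{align}
The labels are those of Fujishige--Mizutani \cite{FM26}.
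Each of (Q1) and (Q2) implies (Q3), which implies (Q4).
Following Milgrom--Shannon \cite{MiSh94}, we call $f$ \emph{quasi-submodular}
if it satisfies (Q1) and (Q2). Such a function is called semistrictly
quasi-submodular in \cite{MS03}.
We access $f$ only through \emph{comparisons}, each of which tells us the order
relation between two values $f(X)$ and $f(Y)$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\D\subseteq2^N$ be a ring family given by a digraph, and let $f$ be a
function on $\D$ that satisfies {\rm(Q2)}.
A minimizer of $f$ can be found deterministically with
\[
2^{O(\sqrt n\,\log^{3/2}n)}
\]
comparisons and other elementary operations.
The same holds with {\rm(Q1)} in place of {\rm(Q2)}.
\end{theorem}

\begin{proof}
See Section \ref{sec:main}.
\end{proof}

The closest earlier results are as follows.
Mei--Zhao--Lu \cite{MZL15} compute in polynomial time an interval that contains
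the minimizers of a quasi-submodular function, but this interval may be all of
$2^N$.
Murota--Shioura \cite{MS03} and, under (Q1) or (Q2) alone,
Fujishige--Mizutani \cite{FM26} show that a set is a minimizer if none of its
subsets and supersets is better.
A direct check of this criterion inspects at least $2^{n/2}$ sets.

Theorem \ref{thm:main} applies in particular to an ordinary submodular function
with arbitrary real values that is observed only through comparisons, or through
an unknown strictly increasing transformation.
Optimization by comparisons was studied by Cohen-Addad et al.\ \cite{CA25} for
linear objectives, and Fox--Woodruff \cite{FW26} gave a polynomial algorithm for
\emph{symmetric} submodular functions.
We know of no earlier subexponential bound on the running time for general
submodular functions in this model.
Whether the bound in Theorem \ref{thm:main} can be made polynomial remains open.

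A simple observation shows that the theorem does not extend to the other two
conditions.

\begin{theorem}\label{thm:lower}
Any algorithm that finds, with probability at least $1/2$, a minimizer of every
$f:2^N\to\RR$ satisfying {\rm(Q3)} needs at least $2^{n-1}-1$ evaluations of $f$
in the worst case.
The same holds for injective functions satisfying {\rm(Q4)}.
\end{theorem}

\begin{proof}
Choose $R\subseteq N$ uniformly at random and put $f(R)=-1$.
If $f(X)=0$ for all $X\ne R$, then (Q3) holds, because its premise forces $X=R$
and $Y\ne R$.
If instead $f(X)=\sum_{i\in X}2^i$ for all $X\ne R$, then $f$ is injective.
It satisfies (Q4), because $f(X\cap Y)\le f(Y)$ whenever $Y\ne R$.
In both cases the answer to a query other than $R$ does not depend on $R$.
Hence an algorithm making $k$ evaluations outputs $R$ with probability at most
$(k+1)/2^n$.
\end{proof}

We now turn to functions $g:\Z^n\to\RR\cup\{+\infty\}$.
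We write $\dom g$ for the set on which $g$ is finite, $\1$ for the all-one
vector, $e_X$ for the characteristic vector of $X\subseteq N$, and
$\vee$, $\wedge$ for the componentwise maximum and minimum.
The function $g$ is \emph{semi-strictly quasi \Lnat-convex}
(s.s.~quasi \Lnat-convex) \cite{MS23} if, for all $p,q\in\dom g$ and all integers
$\lambda\ge0$, the vectors
$p'=(p-\lambda\1)\vee q$ and $q'=p\wedge(q+\lambda\1)$ satisfy both of the
following:
\begin{enumerate}
\item[(I)] $g(p')<g(p)$, or $g(q')<g(q)$, or $(g(p'),g(q'))=(g(p),g(q))$;
\item[(II)] $g(p')<g(q)$, or $g(q')<g(p)$, or $(g(p'),g(q'))=(g(q),g(p))$.
\end{enumerate}
When $\dom g=\{0,1\}^n$, these conditions are automatic for $\lambda\ge1$ and
amount to (Q1) and (Q2) for $\lambda=0$.
Thus any method for this class, whether based on descent or not, must be able to
minimize quasi-submodular set functions.

We assume that we are given a vector $p^\circ\in\dom g$ and a description of
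$\dom g$ as a bounded \Lnat-convex set:
\begin{equation}\label{eq:dom}
\dom g=\{p\in\Z^n\mid \ell\le p\le u,\ \ p(i)-p(j)\le\gamma_{ij}\ (i,j\in N)\},
\end{equation}
where $\ell,u\in\Z^n$ and $\gamma_{ij}\in\Z\cup\{+\infty\}$.
Some knowledge of the domain is necessary, since a linear function on an unknown
domain $\{0,e_R\}$ already hides its minimizer as in the proof of
Theorem \ref{thm:lower}.
Put $K=\max\{2,\|u-\ell\|_\infty\}$.
We use steepest descent with the usual scaling of the step length.

\medskip
\noindent
{\bf Algorithm} {\sc ScaledDescent}\\
Step 0: Let $p:=p^\circ$, and let $\alpha$ be the largest power of two with
$\alpha\le K$.\\
Step 1: Using Theorem \ref{thm:main}, find a minimizer $q$ of $g$ among the
vectors $p\pm\alpha e_X$ $(X\subseteq N)$.\\
Step 2: If $g(q)<g(p)$, let $p:=q$ and return to Step 1.\\
Step 3: If $\alpha=1$, output $p$. Otherwise halve $\alpha$ and return to Step 1.

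\begin{theorem}\label{thm:L}
Let $g$ be an s.s.~quasi \Lnat-convex function with domain \eqref{eq:dom}.
Then {\sc ScaledDescent} finds a minimizer of $g$ with
$2^{O(\sqrt n\log^{3/2}n)}\log K$ comparisons and arithmetic operations.
\end{theorem}

\begin{proof}
See Section \ref{sec:L}.
\end{proof}

\section{Proofs}

We begin with three elementary lemmas. We abbreviate $A\cup\{i\}$ to $A+i$.

By a \emph{ranking} we mean an injective function $F$ on $2^N$ that satisfies
(Q2).
A ranking also satisfies (Q1), since $F(X)=F(X\cap Y)$ implies $X\subseteq Y$.
The contrapositive of (Q1) reads
\begin{equation}\label{eq:dual}
F(X)<F(X\cup Y)\ \Longrightarrow\ F(X\cap Y)<F(Y).
\end{equation}
This form shows that, for any function, taking complements of sets interchanges
(Q1) and (Q2).
In particular, $X\mapsto F(N\setminus X)$ is again a ranking.
The restriction of a ranking to an interval of $2^N$, or to the unions of blocks
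of a partition of $N$, is a ranking on a smaller ground set.

\begin{lemma}\label{lem:ranking}
Let $f$ satisfy {\rm(Q2)} on $\D$, and let $\overline X$ be the smallest member of
$\D$ containing $X$. Then
\[
F(X)=\Big(|\overline X|-|X|,\ f(\overline X),\ \sum_{i\in X}2^i\Big),
\]
ordered lexicographically, is a ranking, and its minimizer is a minimizer of $f$.
\end{lemma}

\begin{proof}
Only (Q2) needs a proof.
Suppose that $F(X)<F(A)$, where $A=X\cap Y$, and let $D=X\setminus Y\ne\emptyset$.
The first component of $F$ changes by
$|\overline D\setminus\overline A|-|D|\le0$ from $A$ to $X$.
From $Y$ to $X\cup Y$ it changes by $|\overline D\setminus\overline Y|-|D|$, which
is no larger. If the latter change is negative, we are done.

Otherwise both changes are zero.
Then $\overline D\setminus\overline A=\overline D\setminus\overline Y$, and hence
$\overline X\cap\overline Y=\overline A$.
The third component increases from $A$ to $X$, so we must have
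$f(\overline X)<f(\overline A)$.
Now (Q2) gives $f(\overline X\cup\overline Y)<f(\overline Y)$, and therefore
$F(X\cup Y)<F(Y)$.
\end{proof}

Given a ranking $F$ and disjoint sets $A,B\subseteq N$, let $M(A,B)$ be the
minimizer of $F$ among the sets that contain $A$ and are disjoint from $B$.
Computing it is a minimization problem for a ranking on $n-|A|-|B|$ elements.
The next lemma is a case of the monotonicity theorem of \cite{MiSh94}.

\begin{lemma}\label{lem:mono}
If $A\subseteq A'$ and $B\supseteq B'$, then $M(A,B)\subseteq M(A',B')$.
\end{lemma}

\begin{proof}
Let $X=M(A,B)$ and $Y=M(A',B')$.
The choice of $X$ gives $F(X)\le F(X\cap Y)$, so $F(X\cup Y)\le F(Y)$ by (Q1).
The set $X\cup Y$ contains $A'$ and is disjoint from $B'$. Hence it equals $Y$.
\end{proof}

The third lemma is the systematic sampling of Madow \cite{Ma49}.

\begin{lemma}\label{lem:interp}
Let $X,Y\subseteq N$ with $|X|<|Y|$, and let $m=(1-\lambda)|X|+\lambda|Y|$ be an
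integer, where $0\le\lambda\le1$.
In polynomial time one can list at most $n$ sets of size $m$ such that, for every
$R\subseteq N$, some listed set $Z$ satisfies
\[
|Z\cap R|\ge(1-\lambda)|X\cap R|+\lambda|Y\cap R|.
\]
\end{lemma}

\begin{proof}
Let $x=(1-\lambda)e_X+\lambda e_Y$ and $d=|Y|-|X|$.
The entries of $x$ are multiples of $1/d$ in $[0,1]$.
Divide $[0,m)$ into consecutive half-open intervals $I_1,\ldots,I_n$ of lengths
$x(1),\ldots,x(n)$.
For each $\tau\in\{0,1/d,\ldots,(d-1)/d\}$, list the set of those $i$ for which
$I_i$ meets $\tau+\Z$.
These $d$ sets have size $m$, and the average of their characteristic vectors is
$x$.
\end{proof}

We call the listed sets \emph{interpolants} of $X$ and $Y$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Lemma \ref{lem:ranking}, preceded by complementation in the case of (Q1), it
is enough to find the minimizer $R=M(\emptyset,\emptyset)$ of a ranking $F$.
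We reduce this to $n^{O(\sqrt{n\log n})}$ problems of the same kind on at most
$15n/16$ elements. Put
\[
\kappa=\lceil\sqrt n\,\rceil,\qquad
\sigma=80\kappa\lceil\sqrt{\ln n}\,\rceil,\qquad
L=\lceil100(n/\sigma)\ln n\rceil .
\]
Instances of bounded size are solved by enumeration, so we may assume that
$\kappa\ge8$ and $2\sigma\le n$.
By fixing at most three elements in all possible ways, we may assume that $n$ is
a multiple of $4$.
We run the algorithm below on both $F$ and $X\mapsto F(N\setminus X)$ and keep the
better answer. It therefore has to be correct only when
\begin{equation}\label{eq:half}
|R|\le n/2 .
\end{equation}

The plan is as follows.
Think of disjoint sets $P$ and $Q$ as a prediction that $R$ contains $P$ and
avoids $Q$.
In Steps 1 and 2 we order $P$ and $Q$ greedily and show that some initial segment
contains many errors, up to a loss of $O(\sqrt n)$.
If the first $\sigma$ elements of both orderings are free of errors, they more
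than make up for this loss, and reversing the prediction on the rest of the
segment brings us closer to $R$.
In Step 3 we arrange that a single guess of these first elements serves for all
the predictions that we examine.
In Step 4 we show that $O(L)$ improvements suffice, so that all sequences of
improvements can be enumerated. Step 5 puts the algorithm together.

\medskip
\noindent
{\bf [Step 1: a lemma on words]}\quad
Consider a word in two letters $\la$ and $\lb$.
If $h<h'$ are the positions of two successive occurrences of $\la$, we call the
interval $[h,h')$ an \emph{$\la$-hop} starting at $h$.
We define $\lb$-hops in the same way.

\begin{lemma}\label{lem:hops}
Let $1/\kappa\le\theta\le3/4$.
In every word of length at most $n$ one can select pairwise disjoint hops with the
following property.
If a prefix of the word has $s$ letters $\la$ and $t$ letters $\lb$, then at least
$(1-\theta)(s-40\kappa)$ selected $\la$-hops and at least $\theta(t-40\kappa)$
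selected $\lb$-hops start in that prefix.
\end{lemma}

\begin{proof}
Put $\eta=\theta+2/\kappa$, so that $\eta\le\min\{1,3\theta\}$.
Give weight $\eta$ to each $\la$ and weight $1$ to each $\lb$.
Cut the word into blocks from left to right, ending a block as soon as its weight
is at least $\kappa$.
Every block has weight at most $2\kappa$, and only the last one can have weight
less than $\kappa$.

Consider a block with $x$ letters $\la$ and $y$ letters $\lb$, and the hops between
letters of this block.
If $y\le1$, select no $\lb$-hop.
If $y\ge2$, arrange the $y-1$ $\lb$-hops cyclically and select
$\lfloor\eta(y-1)\rfloor$ consecutive ones.
Each $\la$ lies in at most one $\lb$-hop.
By averaging over the cyclic shifts, we can make the selected hops contain at most
$\eta x$ letters $\la$.
In either case at least $\eta y-2$ $\lb$-hops are selected.

Next select every $\la$-hop of the block that is disjoint from the selected
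$\lb$-hops.
The latter form at most two intervals, and an interval containing $z$ letters
$\la$ meets at most $z+1$ $\la$-hops.
Counting also the last $\la$ of the block, we see that at most $\eta x+3$ letters
$\la$ of the block fail to start a selected hop.

Now fix a prefix with $s$ letters $\la$ and $t$ letters $\lb$.
It consists of $J$ whole blocks of weight at least $\kappa$, followed by a part of
at most one further block. Since $s+t\le\kappa^2$, we have
\[
J\le(\eta s+t)/\kappa\le\min\{\kappa,\ \eta\kappa+t/\kappa\}.
\]
The number of selected $\la$-hops starting in the prefix is at least
\[
(1-\eta)s-3J-(2\kappa+3)\ \ge\ (1-\theta)s-10\kappa\ \ge\ (1-\theta)(s-40\kappa).
\]
The number of selected $\lb$-hops starting in it is at least
\[
\eta(t-2\kappa)-2J\ \ge\ \theta t-4\eta\kappa\ \ge\ \theta(t-12\kappa).\qedhere
\]
\end{proof}

\noindent
{\bf [Step 2: errors in a greedy ordering]}\quad
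Let $P,Q\subseteq N$ be disjoint.
For orderings $a_1,\ldots,a_k$ of $P$ and $b_1,\ldots,b_l$ of $Q$, we write
\[
A_s=\{a_1,\ldots,a_s\},\qquad B_t=\{b_1,\ldots,b_t\}.
\]
The two orderings form a \emph{greedy ordering} of $(P,Q)$ if
\begin{align}
F(M(A_s+i,Q))&\le F(M(A_{s+1},Q))&&(0\le s<k,\ i\in P\setminus A_s),
\label{eq:greedyA}\\
F(M(P,B_t+j))&\le F(M(P,B_{t+1}))&&(0\le t<l,\ j\in Q\setminus B_t).
\label{eq:greedyB}
\end{align}
Greedy orderings of a different kind are used for symmetric submodular functions
\cite{Qu98,FW26}.
The following lemma is the core of the proof.
It plays the role that the subgradient inequality plays for submodular functions.

\begin{lemma}\label{lem:key}
Suppose that $P\not\subseteq R$ and $Q\cap R\ne\emptyset$, and let
$1/\kappa\le\theta\le3/4$.
Every greedy ordering of $(P,Q)$ satisfies at least one of the following:
\begin{align}
|A_s\setminus R|&>(1-\theta)\max\{0,\,s-40\kappa\}\quad\mbox{for some }s,
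\label{eq:keyA}\\
|B_t\cap R|&>\theta\max\{0,\,t-40\kappa\}\quad\mbox{for some }t.
\label{eq:keyB}
\end{align}
\end{lemma}

\begin{proof}
Suppose that both fail.
We transform $R$ into a set that contains $P$, avoids $Q$, and is better than
$M(P,Q)$, which is impossible.

Put $u_s=F(M(A_s,Q))$ and $v_t=F(M(P,B_t))$.
Both sequences are nondecreasing and bounded above by $F(M(P,Q))$.
By the hypothesis, $R$ differs from $M(\emptyset,Q)$ and $M(P,\emptyset)$, so
$F(R)<\min\{u_0,v_0\}$.
Merge $u_0,\ldots,u_{k-1}$ and $v_0,\ldots,v_{l-1}$ into a nondecreasing sequence
$c_1,\ldots,c_{k+l}$, keeping the order within each of the two.
Write $\la$ for each term $u_s$ and $\lb$ for each term $v_t$, and select hops in
the resulting word by Lemma \ref{lem:hops}.

Starting from $Z=R$, we process the selected hops from left to right and maintain
two properties.
\begin{enumerate}
\item[(i)] After $\alpha$ $\la$-hops and $\beta$ $\lb$-hops, the set $Z$ contains
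$P\cap R$ and the first $\alpha$ elements of $P\setminus R$, and it avoids
$Q\setminus R$ and the first $\beta$ elements of $Q\cap R$.
(If there are fewer elements, we mean all of them.)
\item[(ii)] We have $F(Z)<c_h$ just before a hop $[h,h')$ is processed, and
$F(Z)<c_{h'}$ just after.
\end{enumerate}
The first inequality in (ii) holds for the first hop because $F(R)<c_1$.
For each later hop it follows from the second inequality for the preceding hop,
because the hops are disjoint.

Consider an $\la$-hop $[h,h')$, say with $c_h=u_s$ and $c_{h'}=u_{s+1}$.
Exactly $s$ letters $\la$ precede position $h$, and the selected hops starting
before $h$ have been processed.
Lemma \ref{lem:hops} and the failure of \eqref{eq:keyA} give
$\alpha\ge|A_s\setminus R|$. Hence $A_s\subseteq Z$ by (i).
If $P\subseteq Z$, we leave $Z$ unchanged.
Otherwise let $i$ be the first element of $P\setminus Z$, and put $X=M(A_s+i,Q)$.
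The set $Z\cap X$ contains $A_s$ and avoids $Q$, so
\[
F(Z)<u_s\le F(Z\cap X).
\]
By (Q2) and \eqref{eq:greedyA}, we obtain $F(Z\cup X)<F(X)\le u_{s+1}$.
We replace $Z$ by $Z\cup X$.
This adds $i$ to $Z$ and does not change $Z\cap Q$, so (i) and (ii) are preserved.

For a $\lb$-hop with $c_h=v_t$ and $c_{h'}=v_{t+1}$, the failure of
\eqref{eq:keyB} gives $B_t\cap Z=\emptyset$ in the same way.
If $Q\cap Z=\emptyset$, we leave $Z$ unchanged.
Otherwise let $j$ be the first element of $Q\cap Z$, and put $Y=M(P,B_t+j)$.
Then $F(Z)<v_t\le F(Z\cup Y)$.
By \eqref{eq:dual} and \eqref{eq:greedyB}, we obtain $F(Z\cap Y)<F(Y)\le v_{t+1}$.
We replace $Z$ by $Z\cap Y$, which removes $j$ and does not change $Z\cap P$.

When all hops have been processed, Lemma \ref{lem:hops} for the whole word gives
$\alpha\ge|P\setminus R|$ and $\beta\ge|Q\cap R|$.
Thus $Z$ contains $P$ and avoids $Q$, while $F(Z)<c_{k+l}\le F(M(P,Q))$.
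This is the desired contradiction.
\end{proof}

\noindent
{\bf [Step 3: one guess for all predictions]}\quad
The beginning of a greedy ordering depends on $(P,Q)$, and we cannot afford to
guess it again whenever $(P,Q)$ changes.
We remove this dependence by means of a \emph{table}.
For all sets $A$ and $B$ of size at most $\sigma$, the table holds sets of the form
\[
U(A)=M(A,Q')\ \mbox{ for some }Q',\qquad W(B)=M(P',B)\ \mbox{ for some }P'.
\]
Initially $U(A)=A$ and $W(B)=N\setminus B$.
Note that $U(A)=M(A,N\setminus U(A))$ and $W(B)=M(W(B),B)$.
Lemma \ref{lem:mono} therefore gives
\begin{equation}\label{eq:grow}
\begin{aligned}
Q\cap U(A)=\emptyset\ &\Longrightarrow\ M(A,Q)\supseteq U(A),\\
P\subseteq W(B)\ &\Longrightarrow\ M(P,B)\subseteq W(B).
\end{aligned}
\end{equation}
Taking $Q=\emptyset$ and $P=\emptyset$, we get in particular
\begin{equation}\label{eq:valid}
A\subseteq R\ \Longrightarrow\ U(A)\subseteq R,\qquad
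B\cap R=\emptyset\ \Longrightarrow\ R\subseteq W(B).
\end{equation}

A \emph{seed} is a list $a_1,\ldots,a_\sigma,b_1,\ldots,b_\sigma$ of distinct
elements of $N$. We use $A_s$ and $B_s$ for its initial segments as before.
The seed is \emph{correct} for the current table if, for $0\le s<\sigma$,
\begin{itemize}
\item $a_{s+1}$ maximizes $F(U(A_s+i))$ over $i\in R\setminus A_s$, and
\item $b_{s+1}$ maximizes $F(W(B_s+j))$ over $j\in(N\setminus R)\setminus B_s$.
\end{itemize}
Every table has a correct seed, provided that $\sigma\le|R|\le n-\sigma$.

For any seed, define
\begin{align*}
N_{\rm in}&=A_\sigma\cup\bigcup_{0\le s<\sigma}
 \{j\notin B_s\mid F(W(B_s+j))>F(W(B_{s+1}))\},\\
N_{\rm out}&=B_\sigma\cup\bigcup_{0\le s<\sigma}
 \{i\notin A_s\mid F(U(A_s+i))>F(U(A_{s+1}))\}.
\end{align*}
Let $\Gamma$ be the digraph on $N$ that has an arc $(i,j)$ whenever
$j\in N_{\rm in}$, or $i\in N_{\rm out}$, or
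\[
j\in U(A_s+i)\quad\mbox{or}\quad i\notin W(B_s+j)\qquad\mbox{for some }s<\sigma .
\]
For a correct seed we have $N_{\rm in}\subseteq R$ and
$N_{\rm out}\cap R=\emptyset$. Together with \eqref{eq:valid}, this shows that
\begin{equation}\label{eq:closed}
\mbox{$R$ is closed in $\Gamma$ if the seed is correct.}
\end{equation}
Recording implications as arcs and contracting strong components, as we do below,
is familiar from Iwata--Fleischer--Fujishige \cite{IFF01}.

Call a seed \emph{contractible} if at least $n/8$ elements lie in strong components
of $\Gamma$ of size two or more.
Call a set $S$ \emph{balanced} if $n/4<|S|<3n/4$.
The following procedure is applied to a balanced set $S$, with a fixed seed that is
not contractible.
To \emph{record} a set means to keep it as a candidate for $R$.

\medskip
\noindent
{\bf Procedure} {\sc Expand}$(S)$\\
Step E1: Let $S^\circ:=S$. While there are $i\in S^\circ$ and $j\notin S^\circ$
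such that $\Gamma$ has a path from $i$ to $j$ but none from $j$ to $i$, replace $i$
by $j$ in $S^\circ$.\\
Step E2: Let $P$ be the union of the strong components contained in $S^\circ$, and
$Q$ the union of those disjoint from $S^\circ$.
Record $M(\emptyset,Q)$ and $M(P,\emptyset)$.\\
Step E3: For all $s<\sigma$, $i\in P\setminus A_s$ and $j\in Q\setminus B_s$, test
whether
\[
U(A_s+i)=M(A_s+i,Q),\qquad W(B_s+j)=M(P,B_s+j).
\]
If a test fails, overwrite that table entry with the right-hand side and abort.\\
Step E4: Extend the seed to a greedy ordering of $(P,Q)$. Return the sets
\[
S^\circ\setminus(A_s\setminus A_\sigma)\quad(\sigma<s\le|P|),\qquad
S^\circ\cup(B_t\setminus B_\sigma)\quad(\sigma<t\le|Q|),
\]
which we call the \emph{successors} of $S$.

\medskip

We measure progress by the function
\[
\Phi_\theta(S)=|S\cap R|-\theta|S|,
\]
which is used only in the analysis.

\begin{lemma}\label{lem:expand}
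{\rm(a)} {\sc Expand} is well defined.
It runs in polynomial time, apart from $O(n^2)$ minimizations of rankings on at most
$7n/8$ elements.\\
{\rm(b)} If it aborts, then some $U(A)$ has become strictly larger or some $W(B)$
strictly smaller.\\
{\rm(c)} Suppose that the seed is correct and that {\sc Expand} neither aborts nor
records $R$. Then, for every $\theta\in[1/\kappa,3/4]$, some successor $S'$
satisfies
\begin{equation}\label{eq:gain}
\Phi_\theta(S')\ge\Phi_\theta(S)+\theta\sigma/8 .
\end{equation}
\end{lemma}

\begin{proof}
Each replacement in Step E1 decreases the sum, over $i\in S^\circ$, of the number of
elements reachable from $i$. Hence there are at most $n^2$ replacements.
We have $|S^\circ|=|S|$, and fewer than $n/8$ elements lie in components that are
split by $S^\circ$. Thus $|P|,|Q|>n/8$.
This bounds the size of every subproblem $M(\cdot,Q)$ and $M(P,\cdot)$.

Suppose that an arc goes from $i\in P$ to another strong component.
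Since Step E1 has ended, all of that component lies in $S^\circ$.
Hence no arc leaves $P$. Likewise, no arc enters $Q$.
As $P$ and $Q$ are nonempty, the definition of $\Gamma$ now gives
\begin{equation}\label{eq:PQ}
N_{\rm in}\subseteq P,\quad N_{\rm out}\subseteq Q,\quad
U(A_s+i)\subseteq P,\quad N\setminus W(B_s+j)\subseteq Q
\end{equation}
for all $s<\sigma$, $i\in P$ and $j\in Q$.
In particular $A_\sigma\subseteq P$ and $B_\sigma\subseteq Q$, so the sets in
Step E3 are defined.
Assertion (b) follows from \eqref{eq:grow} and \eqref{eq:PQ}.

Suppose that all tests succeed.
For $s<\sigma$ and $i\in P\setminus A_s$ we have $i\notin N_{\rm out}$, and so
\[
F(M(A_s+i,Q))=F(U(A_s+i))\le F(U(A_{s+1}))=F(M(A_{s+1},Q)).
\]
This is \eqref{eq:greedyA} for $s<\sigma$.
In the same way, $Q\cap N_{\rm in}=\emptyset$ gives \eqref{eq:greedyB} for
$t<\sigma$.
The seed can therefore be extended to a greedy ordering, one element at a time.
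This proves (a).

We now prove (c).
By \eqref{eq:closed}, Step E1 never replaces an element of $R$ by an element outside
$R$. Hence $\Phi_\theta(S^\circ)\ge\Phi_\theta(S)$.
Since $R$ is not recorded, we have $Q\cap R\ne\emptyset$ and $P\not\subseteq R$, and
Lemma \ref{lem:key} applies.
If \eqref{eq:keyA} holds, then $s>\sigma$, because $A_\sigma\subseteq R$.
Removing $A_s\setminus A_\sigma$ from $S^\circ$ increases $\Phi_\theta$ by
\[
|A_s\setminus R|-(1-\theta)(s-\sigma)>(1-\theta)(\sigma-40\kappa)\ge\sigma/8 .
\]
If \eqref{eq:keyB} holds, then $t>\sigma$, because $B_\sigma\cap R=\emptyset$.
Adding $B_t\setminus B_\sigma$ to $S^\circ$ increases $\Phi_\theta$ by
\[
|B_t\cap R|-\theta(t-\sigma)>\theta(\sigma-40\kappa)\ge\theta\sigma/2 .\qedhere
\]
\end{proof}

\noindent
{\bf [Step 4: a short sequence of improvements]}\quad
A successor need not be balanced, and we use interpolants to restore the balance.
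Fix the table and a seed that is not contractible.
A \emph{derivation} is a sequence of sets that begins with $\emptyset,N$ and in which
every further term is either an interpolant of two earlier terms or a successor of a
balanced earlier term.

\begin{lemma}\label{lem:deriv}
Assume \eqref{eq:half}, and let the seed be correct.
Suppose that {\sc Expand} neither aborts nor records $R$ on any balanced set that
occurs in a derivation of length at most $L$.
Then some derivation of length at most $L$ contains a set $S$ with $|S|=n/4$ and
$|R\setminus S|\le\kappa$.
\end{lemma}

\begin{proof}
We build the derivation in rounds, and verify at the end that its length stays below
$L$.
We keep track of two terms $S^-$ and $S^+$, of sizes $n/4$ and $3n/4$, and put
\[
d^-=|R\setminus S^-|,\qquad d^+=|R\setminus S^+|,\qquad d=d^-+d^+ .
\]
Initially $S^-$ and $S^+$ are interpolants of $\emptyset$ and $N$, chosen by
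Lemma \ref{lem:interp} so that $d^-\le3|R|/4\le3n/8$ and $d\le n$.
Neither $d^-$ nor $d^+$ will ever increase.
We stop as soon as $d^-\le\kappa$. Otherwise we perform the following round.

First, if $d^+>d^-/3$, we replace $S^+$ by an interpolant of $S^-$ and $N$ of size
$3n/4$ that misses at most $d^-/3$ elements of $R$.
Now $d^+\le d^-/3$, which is equivalent to $2(d^--d^+)\ge d$.
Put $\theta=2(d^--d^+)/n$. Then
\begin{equation}\label{eq:theta}
\frac1\kappa\le\frac{d}{n}\le\theta\le\frac34 ,
\end{equation}
and $\Phi_\theta$ takes the same value $\varphi$ at $S^-$ and $S^+$.

Next we append an interpolant $S_0$ of $S^-$ and $S^+$ with $|S_0|=n/2$ and
$\Phi_\theta(S_0)\ge\varphi$.
As long as $S_i$ is balanced, we append a successor $S_{i+1}$ satisfying
\eqref{eq:gain}. Thus $\Phi_\theta(S_i)\ge\varphi+i\theta\sigma/8$.
A balanced set is larger than $S^-$ and contains at most $d^-$ more elements of $R$,
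so its $\Phi_\theta$-value is at most $\varphi+d\le\varphi+\theta n$.
Hence we reach an unbalanced set $S_j$ with
\[
1\le j\le8n/\sigma+1 .
\]

Finally we interpolate between $S_0$ and $S_j$, at size $n/4$ if $|S_j|\le n/4$, and
at size $3n/4$ if $|S_j|\ge3n/4$.
In either case the coefficient of $S_j$ in Lemma \ref{lem:interp} is at least $1/2$.
Some interpolant therefore has $\Phi_\theta$-value at least
$\varphi+j\theta\sigma/16$.
We append it, and let it replace the one of $S^-,S^+$ that has the same size.
This decreases $d$ by at least $j\theta\sigma/16$.
By \eqref{eq:theta}, the round multiplies $d$ by a factor of at most
\[
1-j\sigma/(16n)\le\exp(-j\sigma/(16n)).
\]

At the start of any round we have $d>1$.
Hence the numbers $j$ of all earlier rounds add up to at most $16(n/\sigma)\ln n$.
A round appends at most $j+3\le4j$ sets.
Consequently, at every moment of the construction the length is at most
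\[
4+4\big(16(n/\sigma)\ln n+8n/\sigma+1\big)<L .
\]
In particular, Lemma \ref{lem:expand}(c) applies each time a successor is needed.
\end{proof}

\noindent
{\bf [Step 5: the algorithm]}\quad
All minimizations on smaller ground sets in the following algorithm are done
recursively.

\medskip
\noindent
{\bf Algorithm} {\sc Search}\\
Step S0: Record all sets with fewer than $\sigma$ elements, and initialize the
table.\\
Step S1: For every seed, construct $\Gamma$ and do the following.
\begin{itemize}
\item If the seed is contractible, record the minimizer of $F$ among the unions of
strong components of $\Gamma$.
\item Otherwise generate all derivations of length at most $L$, applying
{\sc Expand} to every balanced set that occurs.
For every set $S$ of size $n/4$ that occurs and every $E\subseteq N$ with
$|E|\le\kappa$, record the minimizer of $F$ among the subsets of $S\cup E$.
\end{itemize}
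Whenever {\sc Expand} aborts, start Step S1 again with the updated table.\\
Step S2: Output the best recorded set.

\medskip

We first bound the running time; this does not use \eqref{eq:half}.
The table has at most $2(n+1)^\sigma$ entries, and each of them changes at most $n$
times by Lemma \ref{lem:expand}(b).
Hence Step S1 is started $n^{O(\sigma)}$ times.
There are at most $n^{2\sigma}$ seeds.
For each seed there are $n^{O(L)}$ derivations of length at most $L$, since each term
is one of polynomially many sets determined by the earlier terms.
There are $n^{O(\kappa)}$ sets $E$.

Every recursive call has at most $15n/16$ elements.
Indeed, a contractible seed gives at most $15n/16$ strong components, the calls in
{\sc Expand} have at most $7n/8$ elements, and $|S\cup E|\le n/4+\kappa$.
Let $T(n)$ be the worst-case number of operations on at most $n$ elements.
The reductions at the beginning of this subsection cost a constant factor.
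Since $\sigma$, $L$ and $\kappa$ are all $O(\sqrt{n\log n})$, we have
\[
T(n)\le2^{O(\sqrt n\log^{3/2}n)}\;T(\lfloor15n/16\rfloor).
\]
The exponents at successive levels of the recursion are bounded by a geometric
series, so $T(n)=2^{O(\sqrt n\log^{3/2}n)}$.
Translating a comparison in a subproblem into a comparison for $f$ adds only a
polynomial factor.

It remains to show that $R$ is recorded under \eqref{eq:half}.
If $|R|<\sigma$, this happens in Step S0.
Otherwise $\sigma\le|R|\le n-\sigma$.
Consider the last execution of Step S1, in which the table does not change, and take
a seed that is correct for this table.
If the seed is contractible, then $R$ is a union of strong components by
\eqref{eq:closed}, and so it is recorded.
If it is not contractible, then either {\sc Expand} records $R$, or
Lemma \ref{lem:deriv} provides a set $S$ for which the choice $E=R\setminus S$
records $R$.
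This proves Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:L}}\label{sec:L}

Let $p\in\dom g$, and let $\alpha$ be a positive integer.
Substitution in (I) and (II) shows that the functions $x\mapsto g(p+\alpha x)$ and
$x\mapsto g(p-\alpha x)$ are s.s.~quasi \Lnat-convex.
Their domains again have the form \eqref{eq:dom}.
By (I) with $\lambda=0$, the set function $X\mapsto g(p+\alpha e_X)$ is
quasi-submodular on the family where it is finite.
To describe this family, draw an arc $(i,j)$ for $i\ne j$ whenever
$p(i)-p(j)+\alpha>\gamma_{ij}$, and delete every element from which some $i$ with
$p(i)+\alpha>u(i)$ is reachable.
The family consists of the closed sets of the remaining digraph.
The function $X\mapsto g(p-\alpha e_X)$ is treated symmetrically.
Thus Step 1 of {\sc ScaledDescent} takes two applications of Theorem \ref{thm:main}.

To count the iterations we use the following consequence of the geodesic property
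\cite[Theorem 1.2]{MS23}.
If an s.s.~quasi \Lnat-convex function has a minimizer within
$\ell_\infty$-distance $\Delta$ of the initial vector, then steepest descent with
steps $\pm e_X$ stops at a minimizer after at most $2\Delta+1$ iterations.
We also need a proximity bound.
It adapts the proximity theorems for L-convex and quasi L-convex functions
\cite{Mu03,MS03}, and we include a direct proof.

\begin{lemma}\label{lem:prox}
Let $g$ be an s.s.~quasi \Lnat-convex function with domain \eqref{eq:dom}.
Suppose that $p\in\dom g$ satisfies $g(p\pm2e_X)\ge g(p)$ for all $X\subseteq N$.
Then $g$ has a minimizer $q$ with $\|q-p\|_\infty\le n$.
\end{lemma}

\begin{proof}
Take a minimizer $q$ for which $\|q-p\|_1$ is smallest, and suppose that
$\|q-p\|_\infty>n$.
After replacing $g(x)$ by $g(-x)$ if necessary, some component of $q-p$ exceeds $n$.
There is then $\lambda\in\{0,\ldots,n-1\}$ such that no component of $q-p$ equals
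$\lambda+1$.
Let $X=\{i\mid q(i)-p(i)\ge\lambda+2\}$, which is nonempty, and put
\[
r=(q-\lambda\1)\vee p,\qquad r'=(q-(\lambda+2)\1)\vee p=r-2e_X .
\]
Both vectors satisfy the inequalities in \eqref{eq:dom}, because $p$ and $q$ do.

We have
\[
(q-\lambda\1)\vee r'=r,\qquad q\wedge(r'+\lambda\1)=q-2e_X .
\]
The choice of $q$ gives $g(q-2e_X)>g(q)$.
Hence (II), applied to $q$, $r'$ and $\lambda$, yields $g(r)<g(r')$. We also have
\[
(r-2\cdot\1)\vee p=r',\qquad r\wedge(p+2\cdot\1)=p+2e_X .
\]
Hence (I), applied to $r$, $p$ and $2$, yields $g(p+2e_X)<g(p)$, a contradiction.
\end{proof}

We claim that, when {\sc ScaledDescent} starts to use a step length $\alpha$, the
current vector $p$ minimizes $g$ on $p+2\alpha\Z^n$.
For the first value of $\alpha$ this holds because $2\alpha>K$.
Suppose that it holds for some $\alpha$.
By Lemma \ref{lem:prox}, the function $x\mapsto g(p+\alpha x)$ has a minimizer within
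$\ell_\infty$-distance $n$ of the origin.
Steps 1 and 2 perform steepest descent on this function, and so they stop at a
minimizer of it after at most $2n+1$ iterations.
This proves the claim for $\alpha/2$ if $\alpha>1$, and shows that the output
minimizes $g$ if $\alpha=1$.
Altogether Step 1 is executed $O(n\log K)$ times, and Theorem \ref{thm:L} follows.

\begin{thebibliography}{99}

\bibitem{CA25}
Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R.,
Panigrahi, D., Pittu, M.R., Schneider, J., Woodruff, D.P.:
Combinatorial optimization using comparison oracles.
arXiv:2511.15142 (2025)

\bibitem{FW26}
Fox, J., Woodruff, D.P.:
Symmetric submodular minimization from comparisons.
arXiv:2610.10518 (2026)

\bibitem{FM26}
Fujishige, S., Mizutani, R.:
A note on ordinal submodularity.
arXiv:2602.16203 (2026)

\bibitem{IFF01}
Iwata, S., Fleischer, L., Fujishige, S.:
A combinatorial strongly polynomial algorithm for minimizing submodular functions.
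Journal of the ACM {\bf 48}, 761--777 (2001)

\bibitem{Ma49}
Madow, W.G.:
On the theory of systematic sampling, II.
Annals of Mathematical Statistics {\bf 20}, 333--354 (1949)

\bibitem{MZL15}
Mei, J., Zhao, K., Lu, B.-L.:
On unconstrained quasi-submodular function optimization.
Proceedings of AAAI (2015); arXiv:1408.4389

\bibitem{MiSh94}
Milgrom, P., Shannon, C.:
Monotone comparative statics.
Econometrica {\bf 62}, 157--180 (1994)

\bibitem{Mu03}
Murota, K.:
Discrete Convex Analysis.
SIAM, Philadelphia (2003)

\bibitem{MS03}
Murota, K., Shioura, A.:
Quasi M-convex and L-convex functions: quasi-convexity in discrete optimization.
Discrete Applied Mathematics {\bf 131}, 467--494 (2003)

\bibitem{MS23}
Murota, K., Shioura, A.:
Note on steepest descent algorithm for quasi \Lnat-convex function minimization.
arXiv:2307.11491 (2023)

\bibitem{Qu98}
Queyranne, M.:
Minimizing symmetric submodular functions.
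Mathematical Programming {\bf 82}, 3--12 (1998)

\end{thebibliography}
\end{document}
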